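# Global Rigid Registration under Partial Wasserstein Discrepancies: Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the time needed to align two point sets by a rigid motion when only some of their points can be matched. The alignment is measured by a partial Wasserstein-1 (PW) discrepancy and is compared with the global optimum. Let the sets have $q$ and $r$ points in $\mathbb R^d$, and let $m$ pairs be matched. We minimize the mass-type discrepancy within a logarithmic factor in time about $(qr)^d/m$. If $\varepsilon m$ pairs may be dropped, we obtain the factor $1+\varepsilon$ in time about $(qr/m)^d$. The same time suffices for the distance-type discrepancy. We then prove that, under the Strong Exponential Time Hypothesis, none of these bounds can be improved by a polynomial factor, at any outlier ratio. For two sets of $n$ points in 3D space with constant overlap, the optimal running times are therefore $n^{5\pm o(1)}$ and $n^{3\pm o(1)}$.

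## 1 Introduction

Partial distribution matching seeks a transformation that aligns part of one distribution with part of another. Its basic instance is the rigid registration of two scans that overlap partially or contain outliers. Wang, Xue, Lei, Jörnsten and Xia [1] address this task by minimizing a PW discrepancy. The mass-type discrepancy prescribes the number $m$ of matched pairs, and the distance-type discrepancy prescribes a threshold $h$ on their lengths. Their method, PWAN, handles large point sets and is robust in experiments.

PWAN is a local method, so it leaves a basic question open: how fast can a *globally* good alignment be found, and how does the answer depend on the outlier ratio? Methods with guarantees try many small sets of correspondences, in the manner of RANSAC [12]. It is not obvious that this enumeration is necessary, especially when few points are outliers and a rough approximation suffices.

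We answer the question in every fixed dimension $d\ge2$. The table summarizes the results for polynomially bounded coordinates, omitting factors polynomial in $\log n$ and $1/\varepsilon$.

| Objective | Factor | Optimal time | $d=3$, $q=r=n$, $m=\Theta(n)$ |
|---|---|---|---|
| Mass type, exactly $m$ pairs | $O(\log n)$ | $(qr)^d/m$ | $n^5$ |
| Mass type, $(1-\varepsilon)m$ pairs | $1+\varepsilon$ | $(qr/m)^d$ | $n^3$ |
| Distance type | $1-\varepsilon$ | $(qr/m)^d$ | $n^3$ |

The lower bounds use point sets made of parallel needles placed far apart. A very small tilt slides each needle along itself, by an amount that is an affine function of its position. This function has $d$ coefficients, which encode a truth assignment. Each needle carries a periodic pattern that tests one clause.

Our contributions are the following.

- We give global algorithms for both PW discrepancies, with no assumption on the shapes, the noise or the outliers. They score each candidate motion in polylogarithmic amortized time, although the score is the value of a transport problem.
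- We prove matching conditional lower bounds for every polynomial relation among $q$, $r$ and $m$. For the mass type they hold for every polynomial approximation factor.
- We separate partial from complete matching. The guarantee in the second row takes time about $n^{d-1}$ without outliers, but $n^{d-o(1)}$ with a vanishing fraction of outliers.
- We extend the lower bounds to the ICP, trimmed ICP and Hausdorff objectives.

Sec. 2 discusses earlier work, and Sec. 3 fixes notation. Sec. 4 states the theorems and describes the algorithms. Sec. 5 treats other objectives, and Sec. 6 lists what remains open. The proofs are in the appendix.

## 2 Related Works

### 2.1 Optimal Transport under Transformations

Partial transport was developed in [2], [3]. For a fixed pose, fast planar algorithms are given in [4]. Cohen and Guibas [5] minimized the earth mover's distance over transformations by local iteration. Cabello et al. [6] obtained the factor $2+\varepsilon$ for planar rigid motions. Ding and Xu [7] obtained $1+\varepsilon$ in $\mathbb R^d$ in time roughly $(qr)^{d+2}$. These two results allow weights and drop no mass, so their guarantees differ from ours. Matching with outliers in both sets was studied for translations in [8].

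Our scores use two known devices: randomly shifted grid pyramids [9], [10], and the shifting technique of Hochbaum and Maass [11].

### 2.2 Point Set Registration

Goodrich, Mitchell and Orletsky [13] showed that aligning $d$ suitable pairs approximates the Hausdorff distance within a constant factor. Related statements for sums of distances appear in [6], [14]. Lemma 1 below is a form of their argument. Random choice of the pairs was analyzed in [15]. Choi and Goyal [16] fix two pairs in $\mathbb R^3$ and sweep the remaining angle to find large common subsets of well-separated point sets. We use the same sweep. Faster algorithms are known when the ratio of the diameter to the tolerance is small [17].

The new algorithmic ingredient is an estimator of the PW discrepancy that can be maintained during the sweep. It is accurate for all candidates simultaneously, even if the points are clustered and the overlap is small.

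### 2.3 Hardness of Geometric Matching

Conditional lower bounds are known for polygon containment [18], and for exact minimization of the Hausdorff and earth mover's distances under translation [19], [20]. We are not aware of an earlier tight bound for approximate rigid registration with outliers. The use of small rotations to imitate translations appears in [18]. The encoding of assignments by residues goes back to Stockmeyer and Meyer [22].

## 3 Preliminaries on PW Divergences

Let $X,Y\subset\mathbb R^d$ be the reference and source sets, with $|X|=q$, $|Y|=r$ and $n=\max(q,r)$. A *motion* is a map $g(y)=Ry+t$ with $R\in SO(d)$. A *matching* is a set $\pi\subset X\times Y$ in which no point is used twice. The *length* of a pair $(x,y)$ under $g$ is $|x-gy|$.

For unit masses and an integer $m\le\min(q,r)$, optimal transport plans can be taken to be matchings. The two discrepancies of [1] are then

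$$\mathcal L_{M,m}(g)=\min_{|\pi|=m}\sum_{(x,y)\in\pi}|x-gy|,\qquad \mathcal L_{D,h}(g)=\min_\pi\sum_{(x,y)\in\pi}\bigl(|x-gy|-h\bigr).$$

They satisfy $\mathcal L_{M,m}=\sup_{h\ge0}(\mathcal L_{D,h}+mh)$ [1, Appx. A.1], so $\mathcal L_{M,m}$ is convex in $m$. Write $0\le\lambda_1(g)\le\lambda_2(g)\le\cdots$ for its increments, and put $G_h=-\mathcal L_{D,h}$. Then

$$\mathcal L_{M,m}=\sum_{i\le m}\lambda_i,\qquad G_h=\max_k\,(kh-\mathcal L_{M,k})=\sum_i(h-\lambda_i)_+.\tag{1}$$

We set $\mathrm{OPT}=\min_g\mathcal L_{M,m}(g)$. We let $N(s)$ be the largest size of a matching whose pairs all have length at most $s$ under some motion.

## 4 The Proposed Method

### 4.1 Problem Formulation

The dimension $d\ge2$ is fixed, and constants may depend on it. Coordinates are integers of absolute value at most $2^B$. We assume that $B\ge\log_2n$ and that $B$ exceeds a large constant. The threshold $h>0$ is a rational with $O(B)$ bits, $m\ge1$, and $1/\varepsilon\ge2$ is an integer.

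**Problem 1 (mass type, factor $\Gamma$).** Find $g$ with $\mathcal L_{M,m}(g)\le\Gamma\cdot\mathrm{OPT}+2^{-B}$.

**Problem 2 (mass type with tolerance).** Find $g$ with $\mathcal L_{M,\lceil(1-\varepsilon)m\rceil}(g)\le(1+\varepsilon)\,\mathrm{OPT}+2^{-B}$.

**Problem 3 (distance type).** Find $g$ with $G_h(g)\ge(1-\varepsilon)\max_{g'}G_h(g')$.

In running times for Problem 3, $m$ denotes $N(h)$. This number is at least the size of an optimal matching, and it is not given to the algorithm.

Time is counted in bit operations. The motions we use have algebraic entries of bounded degree, so each arithmetic step, comparison or rounding costs $(B/\varepsilon)^{O(1)}$. An output motion must be readable to $O(B)$ bits in polynomial time.

### 4.2 The Complexity of Partial Matching

**Theorem 1.** *There are randomized algorithms that, with probability at least $2/3$, solve*

1. *Problem 1 with $\Gamma=O(B)$ in time $\dfrac{(qr)^d}{m}\,B^{O(1)}$;*
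2. *Problems 2 and 3 in time $\Bigl(\dfrac{qr}{m}\Bigr)^{d}(B/\varepsilon)^{O(1)}$.*

We use the randomized form of the Strong Exponential Time Hypothesis (SETH) [21]. It states that for every $\eta>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT on $v$ variables in time $O(2^{(1-\eta)v})$.

**Theorem 2.** *Assume SETH, and fix $\eta>0$ and $A>0$. No bounded-error algorithm solves*

1. *Problem 1 with $\Gamma=n^A$ in time $\bigl((qr)^d/m\bigr)^{1-\eta}B^{O(1)}$;*
2. *Problem 2 or Problem 3 in time $(qr/m)^{d(1-\eta)}(B/\varepsilon)^{O(1)}$. For Problem 2 this holds even with $n^A$ in place of $1+\varepsilon$.*

*Both statements remain true for inputs with $B=O(\log n)$ and*

$$q=n^{\kappa_q+o(1)},\qquad r=n^{\kappa_r+o(1)},\qquad m=n^{\kappa_m+o(1)},$$

*for any fixed rationals with $\max(\kappa_q,\kappa_r)=1$ and $0\le\kappa_m\le\min(\kappa_q,\kappa_r)$. If all three equal $1$, one may also require $m\ge(1-o(1))n$.*

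Wang et al. observe that minimizing the two discrepancies gives inequivalent problems, despite the duality between them. The theorems show that the two problems even have different polynomial complexity.

### 4.3 Algorithm

**Candidates.** Given points $y_1,\dots,y_k$ with $k\le d$, define orthonormal vectors $u_2,\dots,u_k$ as follows. The vector $u_i$ is the normalized component of $y_i-y_1$ orthogonal to $u_2,\dots,u_{i-1}$. If that component vanishes, use the first standard basis vector whose component does not. Define $w_2,\dots,w_k$ from points $z_1,\dots,z_k$ in the same way.

A motion is *aligned* with the pairs $(y_i,z_i)_{i\le k}$ if $gy_1=z_1$ and $Ru_i=w_i$ for $2\le i\le k$. Exactly one motion is aligned with $d$ pairs. The motions aligned with $d-1$ pairs form a circle.

**A score for Problem 1.** Draw $\lceil10r/m\rceil$ points of $Y$ uniformly and independently. The candidates are the motions aligned with $d$ pairs from $Y\times X$, where $y_1$ is one of the drawn points.

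Take nested grids of side $s_j=2^{j-3B}$ for $0\le j\le6B$, with a common shift uniform in $s_0\{0,\dots,2^{6B}-1\}^d$. All grid cubes are half-open. Let $O_j(g)$ be the sum of $\min(|X\cap Q|,|gY\cap Q|)$ over the cubes $Q$ of grid $j$. We return the candidate minimizing

$$T(g)=\sqrt d\,\Bigl(ms_0+\sum_{j<6B}s_{j+1}\bigl(m-O_j(g)\bigr)_+\Bigr),\tag{2}$$

where we set $T(g)=\infty$ if $O_{6B}(g)<m$.

**A score for Problems 2 and 3.** Both problems use a search routine with a length bound $\bar h$, a size bound $\bar m\ge N(\bar h)$, and an accuracy $\delta\le1/2$. For a large constant $C$, put

$$\ell=\lceil C/\delta\rceil,\quad \xi=\bar h/\ell,\quad K=\lceil C\delta^{-2}(B+\log(1/\delta))\rceil,\quad \omega=\max(1,\lfloor\bar m/K\rfloor).$$

Let $\tilde p$ be a point of $\xi\mathbb Z^d$ nearest to $p$. The *rounded length* of a pair is $\tilde c_g(x,y)=\xi\lceil|\tilde x-g\tilde y|/\xi\rceil$.

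Consider the $\ell$ grids of side $\ell\bar h$ with shifts $i\bar h(1,\dots,1)$, for $0\le i<\ell$. For a cube $Q$ of one of these grids, define

$$Y_Q=\{y:\tilde y\in Q\},\quad X_Q(g)=\{x:g^{-1}\tilde x\in Q\},\quad n_Q(g)=\min(|X_Q(g)|,|Y_Q|).$$

Let $G_{h,Q}(g)$ be the maximum of $\sum(h-\tilde c_g)$ over matchings between $X_Q(g)$ and $Y_Q$. Give each cube with $Y_Q\ne\emptyset$ an independent label $\iota_Q$, uniform in $\{1,\dots,\omega\}$. Call $Q$ *active* for $g$ if $\iota_Q\le n_Q(g)$. The estimator is

$$\widehat G_h(g)=\frac1\ell\sum_{Q\text{ active}}\frac{G_{h,Q}(g)}{\min(1,n_Q(g)/\omega)}.\tag{3}$$

**Algorithm 1: Search$(\bar h,\bar m,\delta)$**

1. Put each point of $Y$ in a set $S$ independently with probability $1/\omega$, and add one arbitrary point of $Y$.
2. Let $Z$ consist of the points of $\xi\mathbb Z^d$ within distance $2\bar h$ of $X$.
3. Draw the labels $\iota_Q$.
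4. For each sequence of $d-1$ pairs in $S\times Z$, sweep the circle of aligned motions and maintain the active cubes.
5. At each motion aligned with one further pair in $S\times Z$, report it as a candidate, together with $\widehat G_h$ for $h\in\{0,\xi,\dots,\bar h\}$.

Problems 2 and 3 each need $O(B)$ calls to this routine, described in Appx. A.3.

### 4.4 Connections with Complete Matching

When every point is matched, the two centroids provide one pair for free.

**Corollary 1.** *If $m=q=r=n$, then Problem 2 can be solved with probability at least $2/3$ in time $n^{d-1}(B/\varepsilon)^{O(1)}$.*

By Theorem 2, a vanishing fraction of outliers raises the exponent to $d$. In the plane, the problem passes from nearly linear to quadratic time.

## 5 Application: Nearest-Neighbor Objectives

Many registration methods replace the matching by the distances $\operatorname{dist}(gy,X)$ for $y\in Y$. Let $E_m(g)$ be the sum, the sum of squares, or the maximum of the $m$ smallest of these distances. This covers trimmed ICP [23] and the partial Hausdorff distance. For $m=r$ it covers ICP and the directed Hausdorff distance.

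**Corollary 2.** *Assume SETH, and fix $\eta,A>0$. No bounded-error algorithm minimizes $E_m$ within a factor $n^A$ in time $((qr)^d/m)^{1-\eta}B^{O(1)}$. None minimizes $E_r$ within that factor in time $q^{d(1-\eta)}B^{O(1)}$, even for $r=q^{o(1)}$.*

In particular, the factor $q^3$ in the three-dimensional algorithm of [13] is necessary.

## 6 Conclusion

Under SETH, we have determined the exponent of global rigid registration for both PW discrepancies at every outlier ratio. Enumerating $d$ correspondences is optimal in the worst case, and scoring them costs almost nothing more.

Several questions remain. For exactly $m$ pairs, our factor is logarithmic, and we do not know whether $1+\varepsilon$ is possible in the same time. The lower bounds for Problems 2 and 3 use $\varepsilon=(\log n)^{-O(1)}$, so they do not exclude faster algorithms with exponential dependence on $1/\varepsilon$. The hard point sets are very unevenly spread, and evenly sampled surfaces may be much easier. Non-rigid transformations are not covered.

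## Appendix A: Theoretical Results

### A.1 Properties of Aligned Motions

For $2\le k\le d$, let $\rho_k(y)$ be the distance from $y$ to the flat $y_1+\operatorname{span}(u_2,\dots,u_{k-1})$. This function depends only on $y_1,\dots,y_{k-1}$.

**Lemma 1 (adding a pair).** *Let $g$ be aligned with the first $k-1$ of $k$ pairs. There are a motion $g'$ aligned with all $k$ pairs and a number $\theta\ge0$ such that*

$$|g'y-gy|\le\theta\rho_k(y)\quad\text{for all }y,\qquad\theta\rho_k(y_k)\le2|gy_k-z_k|.$$

*Proof.* Let $V$ be the orthogonal complement of $w_2,\dots,w_{k-1}$. It has dimension at least $2$ and contains the unit vectors $Ru_k$ and $w_k$. Compose $g$ with a rotation about $z_1$, in a plane of $V$, that takes $Ru_k$ to $w_k$. The first inequality holds with $\theta=|Ru_k-w_k|$.

The projection of $gy_k-z_k$ onto $V$ is $\rho Ru_k-\rho'w_k$, where $\rho=\rho_k(y_k)$ and $\rho'\ge0$. Its norm is at least $|\rho-\rho'|$. Hence

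$$\rho\theta\le|\rho Ru_k-\rho'w_k|+|\rho-\rho'|\le2|gy_k-z_k|.\qquad\square$$

**Lemma 2 (sweep).** *Fix $n_1$ points, $n_2$ axis-parallel cubes, and $n_3$ motions aligned with the same $d-1$ pairs. One can visit all these motions while maintaining, for each cube, the number of points whose image under $g$ lies in it. This takes $O(n_1n_2)$ counter updates and one sort of $O(n_1n_2+n_3)$ angles. The same holds for $g^{-1}$.*

*Proof.* Parametrize the circle of aligned motions by an angle $\varphi$. Every coordinate of an image has the form $a+b\cos\varphi+c\sin\varphi$. Thus a point lies in a given cube for a union of $O(1)$ arcs. Sort the endpoints of these arcs together with the $n_3$ given angles. $\square$

**Lemma 3 (doubling).** *For $0<s\le s'$, we have $N(s')\le(3s'/s)^dN(s)$.*

*Proof.* Take a motion and a matching that attain $N(s')$. The vectors $x-gy$ lie in a ball of radius $s'$, which is covered by at most $(3s'/s)^d$ balls of radius $s$. Translate $g$ by the center of the ball containing the most vectors. $\square$

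### A.2 Analysis of the Search

**Proposition 1.** *Suppose $N(\bar h)\le\bar m\le\min(q,r)$. Fix a motion $g^*$ and a matching $\pi^*$ whose pairs have length at most $\bar h$ under $g^*$. With probability at least $1-2^{-B}$, Algorithm 1 has the following properties.*

*(a) Some candidate $g$ satisfies $|gy-g^*y|\le\delta\bar h$ for all but at most $\delta\bar m$ pairs $(x,y)\in\pi^*$.*

*(b) Every reported estimate satisfies $|\widehat G_h(g)-G_h(g)|\le\delta\bar h\bar m$.*

*(c) The running time is $(qr/\bar m)^d(B/\delta)^{O(1)}$.*

*Proof.* We have $\omega\ge\bar m/(2K)$. Moreover, either $\omega\le\bar m/K$, or $\omega=1$ and nothing is random.

(a) Let $Y^*$ be the set of source points of $\pi^*$. We may assume $|Y^*|>\delta\bar m$. For each sequence $y_1,\dots,y_{k-1}$ in $Y$ with $2\le k\le d$, consider the $\lceil\delta\bar m/d\rceil$ points of $Y^*$ with the largest $\rho_k$, with ties broken in a fixed way. The set $S$ misses them with probability at most $e^{-\delta K/d}$. There are at most $dr^{d-1}$ sequences. So $S$ meets all these sets, except with probability $2^{-B}/4$.

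Choose $y_1\in S\cap Y^*$. For $k=2,\dots,d$, choose $y_k$ to maximize $\rho_k$ on $S\cap Y^*$. Call $y\in Y^*$ *regular* if $\rho_k(y)\le\rho_k(y_k)$ for every $k$. At most $\delta\bar m$ points are not regular, and every $y_k$ is regular.

Let $z_k$ be a lattice point nearest to $g^*y_k$. Then $z_k\in Z$ and $|z_k-g^*y_k|\le\xi':=\sqrt d\,\xi$. Translate $g^*$ to align the first pair, and then apply Lemma 1 for $k=2,\dots,d$. Let $e_k$ be the largest distance between the images of a regular point under the $k$-th motion and under $g^*$. Then

$$e_1\le\xi',\qquad e_k\le e_{k-1}+2(e_{k-1}+\xi').$$

Hence $e_d\le3^d\xi'\le\delta\bar h$. The last motion is a candidate.

(b) Condition on $S$, which fixes the candidates. Define $\widetilde G_h$ as $G_h$ with rounded lengths. Rounding changes a length by at most $(\sqrt d+1)\xi\le\bar h$. Optimal matchings for $G_h$ and $\widetilde G_h$ therefore have at most $N(2\bar h)\le6^d\bar m$ pairs. It follows that

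$$|\widetilde G_h-G_h|\le\delta\bar h\bar m/3,\qquad\widetilde G_h\le6^d\bar h\bar m.$$

Two points at distance at most $\bar h$ are separated by at most $d$ of the $\ell$ grids, one for each coordinate. Apply this to the points $g^{-1}\tilde x$ and $\tilde y$ of each pair in an optimal matching. We obtain

$$(1-d/\ell)\,\widetilde G_h\le\frac1\ell\sum_QG_{h,Q}\le\widetilde G_h.$$

The middle expression is $\mathbb E\widehat G_h$, so it is within $\delta\bar h\bar m/3$ of $\widetilde G_h$.

The cubes contribute independently to (3). A cube with $n_Q\ge\omega$ contributes a constant. Any other contributes a number in $[0,\bar h\omega]$, because $G_{h,Q}\le\bar hn_Q$. The Chernoff bound gives

$$\Pr\bigl[\,|\widehat G_h-\mathbb E\widehat G_h|>\delta\bar h\bar m/3\,\bigr]\le2e^{-c\delta^2K}$$

for some $c=c(d)>0$. Since $|Z|\le q\ell^{O(1)}$, there are at most $(qr\ell)^{O(1)}$ estimates. By a union bound, (b) fails with probability at most $2^{-B}/4$.

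(c) Call $Q$ *eligible* if $\iota_Q\le|Y_Q|$. Only eligible cubes can be active, and their expected number is at most $\ell r/\omega$.

For any motion and any one grid, we can match $n_Q(g)$ pairs inside every cube. These pairs have length at most $(\sqrt d\,\ell+1)\bar h$. Summing over the grids and using Lemma 3,

$$\sum_Qn_Q(g)\le\ell\,N\bigl((\sqrt d\,\ell+1)\bar h\bigr)=O(\ell^{d+1}\bar m).$$

The expected number of active cubes is therefore $O(K\ell^{d+1})$. By Chernoff and union bounds, the following all hold except with probability $2^{-B}/2$:

- $|S|=O(Kr/\bar m)$;
- there are $O(K\ell r/\bar m)$ eligible cubes;
- every candidate has $O(K\ell^{d+1})$ active cubes.

Apply Lemma 2 to the $q$ points $\tilde x$, the eligible cubes, and the $|S||Z|$ candidates on one circle. The counters give $|X_Q(g)|$, so they maintain the list of active cubes in time $(qr/\bar m)(B/\delta)^{O(1)}$ per circle.

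For an active cube, $Q$ and $gQ$ each contain $\ell^{O(1)}$ lattice points, whose multiplicities are read from dictionaries built in advance. Thus $G_{h,Q}$ is the value of a linear program of size $(\ell B)^{O(1)}$. Finally, there are $(|S||Z|)^{d-1}$ circles, which gives (c). $\square$

### A.3 Upper Bounds

**Proof of Theorem 1 for Problem 1.** Let $(g^*,\pi^*)$ attain $\mathrm{OPT}$. At least $m/2$ pairs of $\pi^*$ have length at most $2\,\mathrm{OPT}/m$. With probability at least $1-e^{-5}$, the source point of one of them is drawn. Translate $g^*$ to align this pair. The total length of $\pi^*$ is now at most $3\,\mathrm{OPT}$.

For $k=2,\dots,d$, let $g$ be the current motion and $c$ the current total length. Among the pairs of $\pi^*$ with $\rho_k(y)>0$, add one that minimizes $|x-gy|/\rho_k(y)$. Lemma 1 gives $\theta\le2c/\sum_{\pi^*}\rho_k(y)$, so the new total length is at most $3c$. If $\rho_k$ vanishes on all source points of $\pi^*$, add any pair; these points then do not move. We obtain a candidate $g_0$ under which $\pi^*$ has total length $c_0\le3^d\,\mathrm{OPT}=O(2^{2B})$.

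For any $g$, match greedily inside the cubes of grid $0$, then grid $1$, and so on. After grid $j$, exactly $O_j(g)$ pairs have been formed. Among the first $m$ pairs, at most $(m-O_j)_+$ are formed in grid $j+1$. Hence $\mathcal L_{M,m}(g)\le T(g)$.

Grid $j$ separates two points $p,p'$ with probability at most $d(|p-p'|+s_0)/s_j$. Since $g_0$ is independent of the shift,

$$\mathbb E\bigl(m-O_j(g_0)\bigr)_+\le d(c_0+ms_0)/s_j.$$

For $j=6B$, this shows that $T(g_0)=\infty$ with probability at most $0.01$. By Markov's inequality, the right side of (2) at $g_0$ is $O(B)(c_0+ms_0)$ with probability at least $0.9$. Since $ms_0\le2^{-2B}$, the output solves Problem 1 with $\Gamma=O(B)$.

There are $O((qr)^{d-1}/m)$ circles, each with $qr$ candidates. Only the $O(qB)$ cubes that meet $X$ affect (2). By Lemma 2, each circle takes time $qr\,B^{O(1)}$. $\square$

In the next two proofs we assume that the conclusions of Proposition 1 hold in all $O(B)$ calls. This has probability at least $2/3$.

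**Proof of Theorem 1 for Problem 3.** Let $G^*=\max_gG_h(g)$ and $\gamma=2\cdot6^d$. Since $G^*\ge hN(h/2)/2$, Lemma 3 gives

$$N(h)\le\gamma G^*/h.\tag{4}$$

Start with $\bar m=\min(q,r)$, and call Search$(h,\bar m,\delta)$ with $\delta=\varepsilon/(32\gamma)$. Let $g$ be the candidate with the largest estimate $\widehat G=\widehat G_h(g)$. Apply Proposition 1 to an optimal motion and matching. By (a), some candidate has $G_h\ge G^*-2\delta h\bar m$. By (b),

$$\widehat G\ge G^*-3\delta h\bar m,\qquad G_h(g)\ge\widehat G-\delta h\bar m.$$

If $\widehat G<h\bar m/(4\gamma)$, then $G^*<h\bar m/(2\gamma)$, and (4) gives $N(h)<\bar m/2$. We halve $\bar m$ and repeat.

Otherwise we return $g$. In this case

$$G^*\ge G_h(g)\ge h\bar m/(8\gamma),\tag{5}$$

so the error is at most $4\delta h\bar m\le\varepsilon G^*$. Every call has $\bar m\ge N(h)\ge1$, which gives the time bound. $\square$

**Proof of Theorem 1 for Problem 2.** Put $\tau=2^{-B}/m$. First run the preceding algorithm with $h=\tau$, but only while $\bar m\ge8\gamma m$. If it returns a motion, then by (5) that motion matches $m$ pairs of length at most $\tau$, and we are done. Otherwise $N(\tau)\le8\gamma m$.

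Now try $\sigma=\tau,2\tau,4\tau,\dots$, maintaining $N(\sigma)\le8\gamma m$. Call Search with

$$\bar h=4\sigma/\varepsilon,\qquad\bar m=\min\bigl(q,\ r,\ 8\gamma m(12/\varepsilon)^d\bigr),$$

and with $\delta=\varepsilon^{O(1)}$ so small that $e:=\delta\bar h\bar m\le\varepsilon\sigma m/8$. We have $\bar m\ge m$, and Lemma 3 gives $N(\bar h)\le\bar m$.

By (1),

$$\Phi(g):=\sum_{i\le m}\min(\lambda_i(g),\bar h)=\max_{0\le h\le\bar h}\bigl(mh-G_h(g)\bigr),$$

where the maximum is attained at $h=\min(\bar h,\lambda_m)$. Let $\widehat\Phi(g)$ be the maximum of $mh-\widehat G_h(g)$ over the reported thresholds. Rounding $h$ down to a multiple of $\xi$ loses at most $m\xi\le e$. Hence $|\widehat\Phi-\Phi|\le2e$.

For every $k\le m$ we have $\Phi\le\mathcal L_{M,k}+(m-k)\bar h$. Take an optimal motion and matching, and remove the pairs longer than $\bar h$. Each removed pair contributes at least $\bar h$ to $\mathrm{OPT}$. Proposition 1(a), applied to the remaining pairs, gives a candidate with $\Phi\le\mathrm{OPT}+2e$. So the candidate $g$ that minimizes $\widehat\Phi$ satisfies

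$$\widehat\Phi(g)\le\mathrm{OPT}+4e,\qquad\Phi(g)\le\mathrm{OPT}+\varepsilon\sigma m.\tag{6}$$

If $\widehat\Phi(g)>3\sigma m$, then $\mathrm{OPT}>2\sigma m$. Hence $N(2\sigma)<m$, and we double $\sigma$. This happens $O(B)$ times.

Otherwise we return $g$. Then $\Phi(g)\le4\sigma m=\varepsilon m\bar h$, so at most $\varepsilon m$ of $\lambda_1(g),\dots,\lambda_m(g)$ exceed $\bar h$. Therefore $\mathcal L_{M,\lceil(1-\varepsilon)m\rceil}(g)\le\Phi(g)$. Either $\sigma=\tau$, or the previous round showed that $\sigma m<\mathrm{OPT}$. In both cases (6) gives the required bound. $\square$

**Proof of Corollary 1.** Use the preceding algorithm with $\bar m=n$. The preliminary phase is unnecessary, because $N(\tau)\le n=m$. Let $\bar x$ and $\bar y$ be the centroids. Restrict the first pair to $(\bar y,z)$, where $z\in\xi\mathbb Z^d$ is within $2\bar h$ of $\bar x$. This leaves $\ell^{O(1)}$ choices for that pair and saves a factor $n$.

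If $\mathrm{OPT}\le4\sigma n$, an optimal motion satisfies $|g^*\bar y-\bar x|\le\mathrm{OPT}/n\le\bar h$. The proof of Proposition 1(a) then applies with $y_1=\bar y$, and (6) follows.

If $\mathrm{OPT}>4\sigma n$, then (6) is not needed. Doubling $\sigma$ is justified directly, and a returned motion has $\Phi(g)\le4\sigma n<\mathrm{OPT}$. $\square$

### A.4 The Hard Instances

Fix $k$, and let $F$ be a $k$-CNF formula with $v$ variables and $v^{O(1)}$ clauses, where $v$ is large. Put $L=\lceil2\log_2v\rceil$. The construction has three parameters $U\le b\le W$ that are powers of two, and two integer parameters $1\le\mu\le\nu_0\le v^{O(1)}W$. We require

$$\log_2(W^d/U)\ge(L+1)\bigl(\lceil v/L\rceil+d\bigr).\tag{7}$$

The right side is $v+o(v)$.

**Encoding assignments.** Split the variables into $\lceil v/L\rceil$ groups of size at most $L$. Give each group its own prime in $(2^L,2^{L+1})$; there are enough primes by Chebyshev's bounds. By (7), the primes can be divided into $d$ blocks so that the product of block $i$ is at most $W$ for $i<d$, and at most $W/U$ for $i=d$.

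A vector $t\in\mathbb Z^d$ encodes an assignment as follows. A group whose prime $p$ lies in block $i$ reads its values from the lowest bits of $t_i\bmod p$. The primes are odd, so $U$ is invertible modulo each of them. By the Chinese remainder theorem, every assignment is encoded by some $t\in[0,W)^d$ with $U\mid t_d$.

**Positions.** Needles are placed at three kinds of positions in $\mathbb Z^{d-1}$.

*Reference positions.* These are $o_i=\mathbf e_i$ for $i<d$, and $o_d=0$. Let $f_t$ be the affine function with $f_t(o_i)=t_i$ for all $i$. It has integer coefficients.

*Clause positions.* For a clause $c$, let $P_c$ be the product of the distinct primes of its variables. Choose $a_c\in\mathbb Z^{d-1}$ such that $a_c\equiv o_i\pmod p$ whenever $p\mid P_c$ and $p$ lies in block $i$. Then $f_t(a_c)\equiv t_i\pmod p$. Hence there is a set $\Sigma_c\subset\{0,\dots,P_c-1\}$ such that

$$t\text{ satisfies }c\iff f_t(a_c)\bmod P_c\in\Sigma_c.\tag{8}$$

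By adding multiples of $P_c\mathbf e_1$ to $a_c$, we make all reference and clause positions distinct. Their norms are bounded by an integer $\varrho=v^{O(1)}$, and all $P_c$ are bounded by an integer $\bar P=v^{O(1)}$.

*Marker positions.* These are $10^j\varrho\,\mathbf e_1$ for $j=1,2,3$, and $10^{3+i}\varrho\,\mathbf e_i$ for $1\le i<d$. The marker of norm $10^j\varrho$ has *level* $j$, and all other positions have level $0$. The $d$ markers of level at least $3$ are affinely independent.

Let $I=v^{O(1)}$ be the number of positions, and put $\Lambda=2I\bar P+1$.

**Needles.** Each position receives a modulus $P$, a residue set $\Sigma$, a step $u$ and a quota $\nu$.

| Position | $P$ | $\Sigma$ | $u$ | $\nu$ |
|---|---|---|---|---|
| $a_c$ | $P_c$ | $\Sigma_c$ | $1$ | $\mu$ |
| $o_i$, $i<d$ | $1$ | $\{0\}$ | $1$ | $\mu$ |
| $o_d$ | $1$ | $\{0\}$ | $U$ | $\nu_0$ |
| marker | $1$ | $\{0\}$ | $1$ | $\Lambda\mu$ |

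Let $m$ be the sum of the quotas. Put $J=(1+10^{d+2}d\varrho)W/b$, so that $|f_t(a)|\le bJ$ for every position $a$ and every $t\in[0,W)^d$. Define

$$Y_a=\{Puj:0\le j<b\nu/u\},\qquad X_a=\{s+Pbj:s\in\Sigma,\ -J\le j\le J+\nu\}.$$

**Lemma 4.** *For an integer $s$, the set $(Y_a+s)\cap X_a$ has at most $\nu$ elements. It is empty unless $s\bmod P\in\Sigma$. It has exactly $\nu$ elements if $s\bmod P\in\Sigma$, $u\mid s$ and $|s|\le bJ$.*

*Proof.* Write $s=s_0+Ps'$ with $0\le s_0<P$. The point $Puj+s$ lies in $X_a$ exactly when $s_0\in\Sigma$ and $s'+uj\in b\{-J,\dots,J+\nu\}$. Among the allowed $j$, the congruence $s'+uj\equiv0\pmod b$ has $\nu$ solutions if $u\mid s'$, and none otherwise. Since $u=1$ or $P=1$, the conditions $u\mid s'$ and $u\mid s$ are equivalent. If $|s|\le bJ$, then $|s'|\le bJ$, and all solutions lie in the required range. $\square$

For an integer $D\ge W^{10}$, the point sets are

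$$X=\bigcup_a\{(Da,z):z\in X_a\},\qquad Y=\bigcup_a\{(Da,z):z\in Y_a\}.$$

For large $v$, the number $H=W^3$ bounds $bJ$, all heights $|z|$ and all norms $|a|$. Put $h_0=1/(8d\varrho)$.

**Proposition 2.**

*(a) If $F$ is satisfiable, some motion matches $m$ pairs of length at most $\zeta:=3H^3/D$.*

*(b) Suppose a motion $g$ has a matching of more than $m-\mu$ pairs, all of length at most $h_0$. Then this matching has at most $m$ pairs, and a satisfying assignment can be read from $g$.*

*Proof.* (a) Let $t\in[0,W)^d$ with $U\mid t_d$ encode a satisfying assignment. Let $\mathbf s=(t_i-t_d)_{i<d}$ be the gradient of $f_t$, so $|\mathbf s|\le H$. On $\mathbb R^{d-1}\times\mathbb R$, define the skew-symmetric map

$$\Omega(p,z)=D^{-1}\bigl(-z\mathbf s,\ \langle\mathbf s,p\rangle\bigr),$$

and let $g(y)=e^\Omega y+(0,t_d)$. For $y=(Da,z)$,

$$y+\Omega y+(0,t_d)=\bigl(Da-z\mathbf s/D,\ z+f_t(a)\bigr).$$

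The higher terms of the exponential contribute at most $\|\Omega\|^2|y|\le2H^3/D$. So $gy$ is within $\zeta$ of $(Da,z+f_t(a))$. By (8) and Lemma 4, every needle meets its quota.

(b) *Step 1: every marker needle of $Y$ has a matched point.* The partners of one needle of $Y$ lie on a single needle of $X$, because $D>2H+1$. If the source needle has parameters $P,u,\nu$, these partners lie in a vertical interval of length at most $P(b\nu-u)+2h_0\le Pb\nu$.

A needle of $X$ with modulus $P'$ is a union of at most $P'$ progressions of difference $P'b$. It therefore has at most $P\nu+\bar P$ points in such an interval. For every needle we have $P=1$ or $\nu=\mu$. So each source needle exceeds its quota by at most $2\bar P\mu$. If a marker needle were unmatched, the matching would have at most

$$m-\Lambda\mu+2I\bar P\mu=m-\mu$$

pairs, a contradiction.

*Step 2: every needle stays near its position.* For a marker $a$, let $\hat a$ be the position of the needle to which it is matched. Since $g$ is an isometry, any two markers satisfy

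$$\bigl|\,|a-a'|-|\hat a-\hat a'|\,\bigr|\le(4H+2h_0)/D\le1.$$

Two distinct positions whose larger level is $j\ge1$ are at distance between $0.9\cdot10^j\varrho$ and $1.1\cdot10^j\varrho$. All other distances are at most $2\varrho$. So the map $a\mapsto\hat a$ preserves the larger level of every pair of distinct markers.

The pair of levels $1$ and $2$ shows that the image of the level-$1$ marker has level at most $2$. Pairing the level-$1$ marker with a marker $a$ of level $j\ge3$ then shows that $\hat a=a$.

Thus $|g(Da,0)-(Da,0)|\le2H+h_0$ for $d$ affinely independent markers. Every position is an affine combination of these, with coefficients bounded in terms of $d$. Hence

$$|g(Da,0)-(Da,0)|=O(H)\quad\text{for every position }a.\tag{9}$$

In particular, every needle of $Y$ can be matched only to the needle of $X$ at the same position.

Let $R$ be the linear part of $g$. Applying (9) to $o_i$ and $o_d$ gives $|R\mathbf e_i-\mathbf e_i|=O(H/D)$ for $i<d$. Since $R\in SO(d)$, the entry $R_{dd}$ equals its cofactor. Hence $R_{dd}=1+O(H/D)$.

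*Step 3: decoding.* Let $f(a)$ be the last coordinate of $g(Da,0)$, which is an affine function of $a$. The last coordinate of $g(Da,z)$ is $f(a)+R_{dd}z$, and $|R_{dd}z-z|=O(H^2/D)\le h_0$. So if $z\in Y_a$ is matched to $z'\in X_a$, then

$$|z'-z-f(a)|\le2h_0.$$

All pairs at position $a$ therefore have the same shift $z'-z=s_a$, the integer nearest to $f(a)$. By Lemma 4, no needle exceeds its quota, so there are at most $m$ pairs. Every quota is at least $\mu$, so every needle has a pair. Consequently $|f(a)-s_a|\le2h_0$ at every position, and $s_{a_c}\bmod P_c\in\Sigma_c$ for every clause.

Put $t_i=s_{o_i}$. The affine function $f-f_t$ is bounded by $2h_0$ at the reference positions. Hence it is bounded by $2h_0(1+2d\varrho)$ at each $a_c$. This gives

$$|s_{a_c}-f_t(a_c)|\le4h_0(1+d\varrho)<1.$$

Both numbers are integers, so they are equal. By (8), $t$ satisfies every clause. $\square$

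### A.5 Lower Bounds

**Proof of Theorem 2.** We use two choices of parameters.

| Case | $W$ | $b$ | $U$ | $\mu$ | $\nu_0$ |
|---|---|---|---|---|---|
| Problem 1 | $n_0^{\kappa_q+\kappa_r}$ | $n_0^{\kappa_r}$ | $n_0^{\kappa_m}$ | $1$ | $n_0^{\kappa_m}$ |
| Problems 2, 3 | $n_0^{\kappa_q+\kappa_r-\kappa_m}$ | $n_0^{\kappa_r-\kappa_m}$ | $1$ | $n_0^{\kappa_m}$ | $n_0^{\kappa_m}$ |

Here $n_0$ is the least power of two for which all entries are powers of two and (7) holds. Thus $W^d/U=2^{v+o(v)}$.

A needle of $Y$ has $b\nu/u$ points, and a needle of $X$ has $|\Sigma|(2J+\nu+1)$ points. Up to factors $v^{O(1)}$, both cases therefore give

$$q=n_0^{\kappa_q},\qquad r=n_0^{\kappa_r},\qquad m=n_0^{\kappa_m}.$$

Hence $(qr)^d/m=2^{v+o(v)}$ in the first case, and $(qr/m)^d=2^{v+o(v)}$ in the second.

If all three exponents equal $1$, then $b=U$, and neither $q-m$ nor $r-m$ depends on $\nu_0$. Multiplying $\nu_0$ by a large power of $v$ gives $m\ge(1-o(1))n$ and preserves the estimates above.

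Let $D$ be a sufficiently large constant power of $W$, and choose $B=O(\log n)$ to bound the coordinates. We can then assume

$$n^Am\zeta+2^{-B}<h_0^2,\qquad\zeta<h_0/(2m).\tag{10}$$

For Problems 2 and 3, take $\varepsilon=1/\lceil2m/\mu\rceil=v^{-O(1)}$. For Problem 3, take $h=h_0$.

Suppose $F$ is satisfiable. By Proposition 2(a), $\mathrm{OPT}\le m\zeta$. By (10), a solution of Problem 1 or Problem 2 with factor $n^A$ has a matching of more than $m-\mu$ pairs with total length below $h_0$.

For Problem 3, Proposition 2 gives $N(h_0)=m$. A solution satisfies

$$G_{h_0}(g)\ge(1-\varepsilon)m(h_0-\zeta)>(m-\mu)h_0,$$

so it also matches more than $m-\mu$ pairs within $h_0$.

In every case, Proposition 2(b) turns the output into a satisfying assignment. To decide $F$, run the assumed algorithm for the time it needs on a satisfiable instance, decode an assignment, and check it. This procedure never accepts an unsatisfiable formula.

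Since $W\ge W/U\ge n_0$ and $d\ge2$, we have $n_0^2\le W^d/U$. Writing the instance thus takes time $n^{1+o(1)}\le2^{v/2+o(v)}$. The total time is

$$2^{(1-\eta)v+o(v)}+2^{v/2+o(v)}$$

for every fixed $k$, which contradicts SETH. $\square$

**Proof of Corollary 2.** Distinct points of $Y$ are at distance at least $1>2h_0$. Source points within $h_0$ of $X$ therefore have distinct nearest neighbors, and these pairs form a matching.

If $F$ is satisfiable, then $\min_gE_m(g)\le m\zeta$. By (10), an $n^A$-approximation has $E_m(g)<h_0^2$, so it matches $m$ pairs within $h_0$. Proposition 2(b) applies, and the first row of parameters gives the first claim.

For the second claim, use the second row with $\kappa_q=1$ and $\kappa_r=\kappa_m=0$. Then $b=U=1$, so $m=r=v^{O(1)}$, while $q^d=2^{v+o(v)}$. $\square$
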